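\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem*{MP}{Main Problem}{\bfseries}{\itshape}
\spnewtheorem{con}{Construction}{\bfseries}{\itshape}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\but}{\mathcal{B}}
\newcommand{\BC}{\mathcal{BC}}
\newcommand{\BH}{\mathcal{BH}}
\newcommand{\Log}{\mathbb{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dur}{dur}

\begin{document}
\title{Sampling Obese Timed Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The bandwidth of a timed language is the number of bits per time unit that its words carry when dates are observed with precision $\eps$. Asarin, Degorre, Dima and Jacobo Incl\'an proved that the bandwidth of an obese timed automaton is asymptotic to $\alpha/\eps$, where $\alpha$ is the logarithm of a computable algebraic number. We give a short proof, which looks at each run only once per time unit. It applies to every timed automaton with a nonempty language, and bounds the error by $O(\log(1/\eps))$ as $\eps\to0$.
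\end{abstract}

\section{Introduction}

The information carried by a regular language is measured by the growth rate of its number of words. Chomsky and Miller \cite{CM} computed this rate from an adjacency matrix. A timed language \cite{AD} usually has uncountably many words of bounded duration. One therefore fixes a precision $\eps$ and counts the words that can be told apart, in the manner of Kolmogorov and Tikhomirov \cite{KT}. The resulting number of bits per time unit is the \emph{bandwidth}. It was introduced in \cite{coding}, where it is related to coding with bounded delay.

Asarin, Degorre, Dima and Jacobo Incl\'an \cite{classes} showed that a timed automaton is \textbf{meager}, \textbf{normal} or \textbf{obese}, with bandwidth $O(1)$, $\Theta(\log(1/\eps))$ or $\Theta(1/\eps)$ respectively. They computed the bandwidth of meager automata in \cite{meager}. In \cite{obese} they proved that the bandwidth of an obese automaton is asymptotic to $\alpha/\eps$, and computed $\alpha$ as the logarithm of an algebraic number.

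Their proof is the only one known to us. It adds two clocks, splits the automaton into regions, eliminates zero delays, colors the edges, stratifies the result, and abstracts it into a weighted timed graph. Simulation and closure arguments relate these objects. The proof then invokes the corner-point theory of Bouyer, Brinksma and Larsen \cite{alive}. Its upper bound also uses the classification of \cite{classes}, which rests on Simon's factorization forests.

In this paper, we prove directly that every timed automaton with a nonempty language has bandwidth $\alpha/\eps+O(\log(1/\eps))$, for a computable $\alpha\ge0$ of the same form. We give almost every instant of a run a weight: the growth rate of the cycles that can be inserted at that instant without disturbing the run. We then \emph{sample} the weights at the times $\theta,\theta+1,\theta+2,\dots$ for some phase $\theta$. The proof consists of three observations.
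\begin{itemize}
\item The samples form a regular language. We define $\alpha$ as the best mean weight of a cycle in a finite automaton for it.
\item A change of the time scale can stretch any one phase over almost the whole time unit. This gives the lower bound.
\item The total weight of a run is the average, over all phases, of the weights of its samples. This gives the upper bound.
\end{itemize}
The only outside results needed are the region construction, Fekete's lemma and the Chomsky--Miller formula.

Several ingredients come from earlier work. From \cite{obese} we take squeezing, the joining of squeezed words by one extra letter, and their placement on a time grid. We also take the merging of simultaneous edges, and the idea of restricting cycles to reset only clocks that will be reset again. The removal of diagonal constraints is standard \cite{silent}, and so is invariance under changes of the time scale \cite{FHL,CLP}. Sampling at a phase is a relative of digitization \cite{HMP}, and it plays the role of the corner points of \cite{alive}. Our contribution is to define the weights on the runs themselves, in such a way that sampling yields both bounds.

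Section~\ref{sec:back} recalls timed automata and squeezing, and Sect.~\ref{sec:band} defines the bandwidth. Section~\ref{sec:main} constructs $\alpha$ and states the theorem, and Sect.~\ref{sec:con} concludes. The two bounds are proved in Appendix~\ref{app:proof}. Appendix~\ref{app:same}, which these proofs do not use, checks that our $\alpha$ is also the optimal ratio of the weighted timed graph of \cite{obese}, read with closed constraints as in its corner-point graph.

\section{Background on timed and finite automata}\label{sec:back}

Logarithms are in base 2, and $\Log$ is the set of logarithms of positive real algebraic numbers. SCC stands for strongly connected component. Paths and cycles may repeat vertices and edges.

A \emph{timed word} over a finite alphabet $\Sigma$ is a sequence of \emph{events} $(a_1,t_1)\dots(a_n,t_n)$ with $a_i\in\Sigma$ and dates $0\le t_1\le\dots\le t_n$. Its duration is $t_n$, or $0$ if $n=0$. For a set $L$ of timed words, $L_T$ consists of those of duration at most $T$.

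A \emph{constraint} over a finite set $X$ of clocks is a conjunction of conditions $x\sim b$ and of \emph{diagonal} conditions $x\sim y+b$. Here $x,y\in X$, $b\in\mathbb N$ and ${\sim}\in\{<,\le,\ge,>\}$. We use the model of \cite{obese}.

\begin{definition}
A \emph{timed automaton} (TA) has a finite set $Q$ of locations, each with a starting, an initial and a final constraint $S(q),I(q),F(q)$. It has finitely many edges $(q,q',a,g,r)$, with source $q$, target $q'$, label $a\in\Sigma$, a constraint $g$ called the guard, and a set $r\subseteq X$ of clocks to reset.
\end{definition}

A \emph{run} $\rho$ begins at time $0$ in some location, with a valuation in $[0,\infty)^X$. It fires the edges of a path at nondecreasing dates, the last of which is $\dur(\rho)$. Clocks grow at speed 1. An edge can fire when its guard holds, and it sets the clocks of $r$ to $0$. The constraint $S(q)$ must hold whenever the run begins in or enters $q$. The run is \emph{accepting} if $I$ holds at the beginning and $F$ holds just after the last edge. The labels and dates of the accepting runs form the language $L(\aut)$.

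\begin{theorem}[\cite{AD}, for finite runs]\label{thm:AD}
Consider a TA with no starting constraints, and with no diagonal conditions in its guards and final constraints. The label sequences of its accepting runs form a regular language, for which a finite automaton can be computed.
\end{theorem}
This is the region automaton, started in all the regions that meet the initial constraints.

\subsubsection{Growth rate and squeezing.}
We use the following formula for growth rates.

\begin{theorem}[\cite{CM}]\label{thm:CM}
Let a trim deterministic finite automaton accept infinitely many words, $N(n)$ of them of length $n$. Then $\limsup_n\frac1n\log N(n)$ is the logarithm of the spectral radius of its adjacency matrix.
\end{theorem}

Let $D$ be a strongly connected finite graph whose edges are labeled by subsets of $\Sigma$. We allow the \emph{trivial} graph, with one vertex and no edge. Following \cite{obese}, call $A_1\dots A_n$ a \emph{squeezed word} of $D$ if $D$ has a path $\pi_1\cdots\pi_n$ such that $A_j$ is the union of the labels of $\pi_j$. The pieces $\pi_j$ may be empty. Let $N_D(n)$ be the number of squeezed words of length $n$.

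\begin{lemma}\label{lem:growth}
The limit $\gamma(D)=\lim_n\frac1n\log N_D(n)$ exists, lies in $\Log\cap[0,\#\Sigma]$, and is computable. For all $n\ge0$,
\[2^{\gamma(D)n}\le N_D(n)\le 2^{\gamma(D)(n+1)}.\]
\end{lemma}
\begin{proof}
We have $1\le N_D(n)\le2^{n\#\Sigma}$ and $N_D(n+n')\le N_D(n)N_D(n')$. By Fekete's lemma on subadditive sequences \cite{fekete}, $\frac1n\log N_D(n)$ converges to its infimum. This gives the left inequality.

Any $k$ paths of $D$ can be joined by connecting paths, each of which is squeezed into one letter. Hence $N_D(n)^k\le N_D(k(n+1))$, and $k\to\infty$ gives the right inequality.

Finally, draw an $A$-edge from $p$ to $q$ whenever some path from $p$ to $q$, possibly empty, has label union $A$. With all states initial and final, this automaton accepts the squeezed words. Determinize it, trim it, and apply Theorem~\ref{thm:CM}.\qed
\end{proof}

\section{Bandwidth and the main problem}\label{sec:band}

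\subsubsection{Pseudo-distance.}
For timed words $u$ and $v$, let $d(u,v)$ be the least $\delta\in[0,\infty]$ such that each event of either word is within time $\delta$ of an event of the other word with the same letter \cite{distance}. If no finite $\delta$ works, $d(u,v)=\infty$. Distance and duration depend only on the sets of events. We therefore identify a timed word with its set of events.

\subsubsection{Capacity and entropy.}
A set of timed words is \emph{$\eps$-separated} if its elements are at pairwise distance greater than $\eps$. An \emph{$\eps$-net} for $E$ is a set of timed words, not necessarily in $E$, such that each word of $E$ is within distance $\eps$ of one of them. The capacity $\mathcal C_\eps(E)$ is the logarithm of the largest size of an $\eps$-separated subset of $E$. The entropy $\mathcal H_\eps(E)$ is the logarithm of the smallest size of an $\eps$-net for $E$ \cite{KT}.

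\subsubsection{Problem statement.}
The two bandwidths of a nonempty language $L$ are \cite{coding}
\[\BC_\eps(L)=\limsup_{T\to\infty}\frac{\mathcal C_\eps(L_T)}{T},\qquad
\BH_\eps(L)=\limsup_{T\to\infty}\frac{\mathcal H_\eps(L_T)}{T}.\]
Two words at distance greater than $\eps$ cannot both be within $\eps/2$ of a third. Hence
\begin{equation}\label{eq:CH}
\BC_\eps(L)\le\BH_{\eps/2}(L).
\end{equation}
A TA is \emph{obese} if its language satisfies $\BH_\eps(L)=\Theta(1/\eps)$ as $\eps\to0$.

\begin{MP}
For an obese TA with language $L$, show that $\eps\,\BC_\eps(L)$ and $\eps\,\BH_{\eps/2}(L)$ have a common limit as $\eps\to0$, and compute it.
\end{MP}

\section{Bandwidth computation by sampling}\label{sec:main}

\subsection{Language-preserving preprocessing}

Let $M\ge1$ be an integer bounding the constants of the automaton. A \emph{cell} is a product, over the clocks, of sets taken from
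\[\{0\},\ (0,1),\ \{1\},\ \dots,\ (M-1,M),\ \{M\},\ (M,\infty).\]
It is \emph{open} if no factor is a singleton. Resetting the clocks of $r$ maps a cell $c$ onto a cell $c[r]$.

\begin{definition}
A \emph{cell automaton} is a TA labeled by nonempty subsets of $\Sigma$, whose guards are cells, with no starting constraints and no diagonal conditions in its final constraints. We consider only its runs with dates $0\le t_1<t_2<\dots<t_n$. An edge labeled $A$ and fired at date $t$ produces the events $(a,t)$, $a\in A$.
\end{definition}

\begin{con}\label{con:cell}
A TA is turned into a cell automaton in two steps.
\begin{enumerate}
\item Store in the location the truth values of all diagonal conditions of the TA. The initial constraint becomes $I(q)\wedge S(q)$, together with the conditions that express the stored values. In final constraints, replace diagonal conditions by their stored values. Split each edge according to the cell in which it fires, and keep the copies that satisfy the guard and the starting constraint of the target.
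\item Close the set of edges under this rule: from $(q,q',A,c,r)$ and $(q',q'',A',c[r],r')$, form $(q,q'',A\cup A',c,r\cup r')$.
\end{enumerate}
\end{con}

The first step is well defined and preserves the accepting runs. Indeed, delays do not affect diagonal conditions, and their values after a reset are determined by their values and the cell before it. The second step terminates because there are finitely many possible edges. A composed edge acts as its two parts fired at the same date. Thus every maximal group of simultaneous edges can be merged into one edge, and conversely. The language is therefore unchanged.

From now on, we fix a cell automaton with a nonempty language $L$.

\subsection{Modes and their weights}

Let $\rho$ be an accepting run. At a date where an edge fires, we read the clock values before the reset. In particular, all clocks are positive at all times $t>0$.

The resets of a clock cut the run into \emph{lives} of that clock. A life is \emph{short} if it ends with a reset at which the clock is less than $1$. It is \emph{long} otherwise. So the last life of each clock is long, even if it has length zero.

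A time $t\in(0,\dur(\rho))$ is \emph{quiet} if no edge fires at $t$ and the valuation lies in an open cell. All but finitely many times of this interval are quiet.

\begin{definition}\label{def:mode}
The \emph{mode} of $\rho$ at a quiet time is $\mu=(q,c,Z)$, where $q$ is the location, $c$ is the cell, and $Z$ is the set of clocks whose current life is short.

Let $G_{c,Z}$ be the graph on $Q$ formed by the edges that have guard $c$ and reset only clocks of $Z$. The \emph{component} $D_\mu$ is the SCC of $q$ in $G_{c,Z}$, which may be trivial. The \emph{weight} of $\mu$ is $\gamma(\mu)=\gamma(D_\mu)$.
\end{definition}

The mode is constant on every interval of quiet times. Let $\gamma_\rho(t)$ be its weight if $t$ is quiet, and $0$ for all other $t\ge0$. The \emph{reward} of the run is
\[w(\rho)=\int_0^\infty\gamma_\rho(t)\,dt.\]

\subsection{Sampling the runs}

A \emph{phase} $\theta\in(0,1)$ is quiet for $\rho$ if all the times $\theta+i\le\dur(\rho)$, $i\in\mathbb N$, are quiet. All but finitely many phases are quiet. The sequence $\mu_0\dots\mu_{k-1}$ of the modes at these times is then called a \emph{sample}, and its weight is $\sum_i\gamma(\mu_i)$. Note that $k-1<\dur(\rho)<k+1$.

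\begin{lemma}\label{lem:regular}
The samples of all accepting runs form a regular language, for which a finite automaton can be computed.
\end{lemma}
\begin{proof}
We build a TA that follows a run and announces its sample. Its locations are pairs $(q,Z)$, where $Z\subseteq X$ is initially arbitrary. It has a new clock $s$, whose initial value $1-\theta$ is arbitrary in $(0,1)$.
\begin{itemize}
\item An edge $(q,q',A,c,r)$ is copied from $(q,Z)$ to $(q',Z')$, with the extra guard $0<s<1$, whenever
\[Z'\setminus r=Z\setminus r\quad\text{and}\quad Z\cap r=\{x\in r: x<1\text{ on }c\}.\]
\item For each open cell $c$, the location $(q,Z)$ has a loop labeled $(q,c,Z)$, with guard $c\wedge(s=1)$, which resets $s$.
\item Acceptance requires $F(q)$ and $Z=\emptyset$, and the last edge must not be one of the new loops.
\end{itemize}
One more bit in the location enforces the last requirement, and one more clock keeps the dates strictly increasing.

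Membership of a clock in $Z$ is guessed at the beginning of each life and checked at its end. So in an accepting run, $Z$ is the set of clocks whose life is short. The guards on $s$ force a new loop, and forbid other edges, at each time $\theta+i$ up to the end of the run. Hence the labels of the new loops spell exactly the samples. Apply Theorem~\ref{thm:AD} and erase the other labels.\qed
\end{proof}

\begin{con}\label{con:alpha}
Take a trim finite automaton, without silent moves, that accepts the samples. Give the weight $\gamma(\mu)$ to each edge labeled $\mu$. Let $\alpha$ be the largest mean weight of a simple cycle, or $0$ if there is no cycle.
\end{con}

By Lemma~\ref{lem:growth}, each of these finitely many means is the logarithm of a geometric mean of computable real algebraic numbers. So $\alpha$ belongs to $\Log$ and is computable.

\begin{lemma}\label{lem:mean}
There is a constant $C$ with the following properties.
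\begin{enumerate}
\item If $\alpha>0$, there are samples of arbitrarily large length $k$ with weight at least $\alpha k-C$.
\item Every accepting run satisfies $w(\rho)\le\alpha\dur(\rho)+C$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, iterate an optimal cycle between a fixed prefix and a fixed suffix.

For the second, decompose a path of the finite automaton into simple cycles and one simple path. This shows that a sample of length $k$ has weight at most $\alpha k+O(1)$. Now
\[w(\rho)=\int_0^1\sum_{i\ge0}\gamma_\rho(\theta+i)\,d\theta .\]
For all but finitely many $\theta$, the integrand is the weight of a sample of length less than $\dur(\rho)+1$.\qed
\end{proof}

\subsection{Main result and an example}

\begin{theorem}\label{thm:main}
Let $\aut$ be a TA with a nonempty language $L$, and let $\alpha\in\Log$ be computed by Constructions~\ref{con:cell} and~\ref{con:alpha}. There is a constant $C'$ such that, for $0<\eps\le1/2$,
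\[\frac\alpha\eps-2\alpha\ \le\ \BC_\eps(L)\ \le\ \BH_{\eps/2}(L)\ \le\ \frac\alpha\eps+C'\log\frac1\eps .\]
In particular, $\aut$ is obese if and only if $\alpha>0$. In that case both $\BC_\eps(L)$ and $\BH_{\eps/2}(L)$ equal $(1+o(1))\,\alpha/\eps$ as $\eps\to0$.
\end{theorem}
\begin{proof}
Put $m=\lceil1/\eps\rceil\ge2$. In Appendix~\ref{app:proof}, Lemma~\ref{lem:lower} gives $\BC_\eps(L)\ge(m-2)\alpha$, and Lemma~\ref{lem:upper} gives $\BH_{\eps/2}(L)\le m\alpha+O(\log m)$. The middle inequality is~\eqref{eq:CH}.\qed
\end{proof}

We recompute the \textbf{running example} of \cite{obese}, started in $p$ with $x=y=0$ and with all locations final. Its edges are listed below.
\[
\begin{array}{c|c|c|c}
\text{edge}&\text{letters}&\text{guard}&\text{reset}\\\hline
p\to q&a,b&x,y\in(0,1)&x\\
q\to p&c&x,y\in(0,1)&\\
q\to q&b,c&x,y\in(0,1)&
\end{array}
\qquad
\begin{array}{c|c|c|c}
\text{edge}&\text{letters}&\text{guard}&\text{reset}\\\hline
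q\to r&b&x\in(1,2)&\\
r\to r&a,b,c&x\in(1,2)&\\
r\to p&b&x\in(6,7)&x,y
\end{array}
\]
There are three nonzero weights. When $x,y<1$ and the life of $x$ is short, the component is $\{p,q\}$, with growth rate $\beta=\log((7+\sqrt{57})/2)$. When $x,y<1$ and the life of $x$ is long, the weight in $q$ is $2$. In $r$ with $x\in(1,2)$, the weight is $3$.

A lap between two resets of $y$ contains at least six sampling times. At most one of them has $y<1$, and at most one has $x\in(1,2)$. If the former has weight $\beta$, then $x$ is reset after it, so the lap contains at least seven sampling times. Hence $\alpha\le\max(5/6,(\beta+3)/7)=(\beta+3)/7$. For equality, take $\theta=1/2$ and fire $p\to q\to r\to p$ at the dates $0.6$, $2$ and $7$, repeated with period $7$. Thus $\alpha\approx0.838$, as found in \cite{obese}.

\section{Conclusions}\label{sec:con}

The leading term of the bandwidth can be read from a regular language, obtained by observing runs once per time unit. The argument treats obese and non-obese automata alike. It therefore also reproves the part of the classification of \cite{classes} which says that a non-obese automaton has bandwidth $O(\log(1/\eps))$. Normal automata show that the logarithmic term in Theorem~\ref{thm:main} cannot be removed. Our proof does not determine its coefficient, and we claim no improvement in the complexity of computing~$\alpha$.

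\appendix

\section{Proof of the main result}\label{app:proof}

We work with an arbitrary cell automaton with a nonempty language $L$. We fix $0<\eps\le1/2$ and $m=\lceil1/\eps\rceil$.

\subsection{Lower bound}

We stretch a good phase, and then fill the room obtained with cycles.

\begin{lemma}[stretching]\label{lem:stretch}
Let $\mu_0\dots\mu_{k-1}$ be a sample, and let $\ell<1$. There are an accepting run of duration less than $k+1$ and an interval $J\subset(0,1)$ of length greater than $\ell$ such that, for each $i<k$, the run is in mode $\mu_i$ throughout $J+i$.
\end{lemma}
\begin{proof}
Take a run and a phase $\theta$ that produce the sample. The quiet times form an open set. So a small closed interval $J_0\subset(0,1)$ around $\theta$ has the required property, except for its length. Choose an increasing bijection $f$ of $\mathbb R$, with $f(0)=0$ and $f(t+1)=f(t)+1$, such that $J=f(J_0)$ has length greater than $\ell$. For every integer $b$ and every comparison $\sim$,
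\[t-t'\sim b\iff f(t)-f(t')\sim b .\]

Regard an initial clock value $v$ as a reset at date $-v$. Then every clock value, and every difference of two clock values, is a difference of two times. Applying $f$ to all dates therefore gives an accepting run along the same path. Its cell at time $f(t)$ is the cell of the old run at time $t$. So the same lives are short, and the modes correspond. Its duration is less than $f(k+1)=k+1$.\qed
\end{proof}

\begin{lemma}[insertion]\label{lem:insert}
Take finitely many disjoint intervals of quiet times of an accepting run. In each interval, with mode $\mu=(q,c,Z)$, insert any cycle of $D_\mu$ from $q$ to $q$, at any strictly increasing dates. The result is an accepting run.
\end{lemma}
\begin{proof}
An inserted edge resets a clock only during one of its short lives in the old run. So at any time, the new value $v'$ of a clock can differ from its old value $v$ only during such a life, up to the reset that ends it. In that case $0<v'<v<1$. The new valuation thus always lies in the same cell as the old one, and all edges, old and inserted, are enabled. The initial valuation is unchanged. So is the final one, because last lives are long.\qed
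\end{proof}

\begin{lemma}\label{lem:lower}
$\BC_\eps(L)\ge(m-2)\alpha$.
\end{lemma}
\begin{proof}
We may assume $\alpha>0$. Lemma~\ref{lem:mean} provides a sample $\mu_0\dots\mu_{k-1}$ of weight at least $\alpha k-C$, with $k$ arbitrarily large. Apply Lemma~\ref{lem:stretch} with $\ell=(m-1)\eps<1$. Each $J+i$ then contains $m$ intervals of positive length, separated by gaps greater than $\eps$. Call them \emph{slots}, and number them $0,\dots,m-1$.

For each $i<k$, choose a squeezed word of $D_{\mu_i}$ of length $m-2$, and fix a path $\pi_1\cdots\pi_{m-2}$ that produces it. Complete this path to a cycle $\pi_0\pi_1\cdots\pi_{m-1}$ of $D_{\mu_i}$ at the location of $\mu_i$. Fire $\pi_j$ in slot $j$ of $J+i$. By Lemma~\ref{lem:insert}, we obtain a word of $L_{k+1}$.

Consider two different choices of squeezed words. In some slot numbered between $1$ and $m-2$, some letter occurs in one of the two timed words and not in the other. All events outside this slot are more than $\eps$ away from it. So the words obtained are $\eps$-separated. By Lemma~\ref{lem:growth},
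\[\mathcal C_\eps(L_{k+1})\ge\sum_{i<k}\log N_{D_{\mu_i}}(m-2)\ge(m-2)(\alpha k-C).\]
Divide by $k+1$ and let $k\to\infty$.\qed
\end{proof}

\subsection{Upper bound}

We cut each run into few pieces, and count squeezed words on each piece.

\begin{lemma}[cutting]\label{lem:cut}
There is an integer $K$ with the following property. Let $T\ge1$, and let $\rho$ be an accepting run of duration less than $T$. Then there are at most $KT$ \emph{cuts} in $[0,\dur(\rho)]$, including both ends, such that strictly between two consecutive cuts the edges fired form a path in a single component $D$, and $\gamma_\rho=\gamma(D)$ at all quiet times.
\end{lemma}
\begin{proof}
Every long life of a clock, except perhaps its first and last lives, lasts at least one time unit. So each clock has at most $T+2$ long lives. Cut at both ends of the run and of every long life. Also cut at the times in a long life when its clock takes one of the values $1,\dots,M$. This makes $O(T)$ cuts.

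Between two consecutive cuts, each clock behaves in one of two ways. It may stay in a single long life, and then it is not reset and avoids the values $0,\dots,M$. Otherwise it goes through short lives only, and stays in $(0,1)$. Hence $c$ and $Z$ are constant there, and the edges fired form a path in $G_{c,Z}$. Such a path moves from one SCC to another fewer than $\#Q$ times. Cut at these moves as well.\qed
\end{proof}

Let $T\ge1$ be an integer. Divide $[0,T)$ into the $mT$ \emph{windows} $[j/m,(j+1)/m)$. The \emph{picture} of a timed word is the sequence of the sets of letters that occur in these windows. Let $P_m(T)$ be the number of pictures of the words of $L$ of duration less than $T$.

\begin{lemma}\label{lem:upper}
$\displaystyle\BH_{\eps/2}(L)\le\limsup_{T\to\infty}\frac{\log P_m(T)}{T}\le m\alpha+O(\log m)$, where the implied constant depends only on the automaton.
\end{lemma}
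\begin{proof}
Move each event of a word to the middle of its window. The result depends only on the picture, and it is within distance $1/(2m)\le\eps/2$ of the word. This proves the first inequality.

Now take an accepting run $\rho$ of duration less than $T$, and \emph{mark} the windows that contain a cut. The first window is marked, so every maximal \emph{block} of unmarked windows follows a marked one. By Lemma~\ref{lem:cut}, the picture on a block is a squeezed word of a component $D$, and $\gamma_\rho=\gamma(D)$ almost everywhere on the block. For a block after the end of the run, the same holds with the trivial graph.

The \emph{scheme} of $\rho$ lists the marked windows. For each of them, it records the set of letters in the window and the graph of the block that follows, if there is one. Let $B$ be the number of possible records for one window; it depends only on the automaton. The number of schemes is at most
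\[\sum_{i\le KT}\binom{mT}{i}B^i\le(Bm)^{KT}\sum_{i}\binom{mT}{i}m^{-i}\le(Bm)^{KT}e^T .\]

Consider the scheme of a run $\rho$, whose blocks have $n_1,n_2,\dots$ windows and graphs $D_1,D_2,\dots$ The runs with this scheme have at most $\prod_jN_{D_j}(n_j)$ pictures. By Lemmas~\ref{lem:growth} and~\ref{lem:mean}, the logarithm of this product is at most
\[\sum_j\gamma(D_j)(n_j+1)\le m\,w(\rho)+KT\#\Sigma\le m(\alpha T+C)+KT\#\Sigma .\]
Altogether,
\[\log P_m(T)\le T\bigl(m\alpha+K\log(Bm)+K\#\Sigma+\log e\bigr)+mC .\]
Divide by $T$ and let $T\to\infty$.\qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Taking $\eps=1/m$ in the two bounds, we also obtain
\begin{equation}\label{eq:pictures}
\alpha=\lim_{m\to\infty}\frac1m\limsup_{T\to\infty}\frac{\log P_m(T)}{T}.
\end{equation}

\section{Agreement with the original abstraction}\label{app:same}

The theorem of \cite{obese} describes the coefficient as the optimal ratio of one particular weighted timed graph $\widehat\aut$. To recover that formulation, we check that this ratio is our $\alpha$. We use the definitions of \cite{obese}, which we now recall, and none of its lemmas.

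\subsection{The abstract graph}

A \emph{region} is a class of valuations that satisfy the same constraints. The preprocessing of \cite{obese} turns $\aut$ into an automaton $\but$ labeled by sets of letters. As sets of events, the words change only at integer dates: a heartbeat letter is added, and events at date $0$ are dropped. The automaton $\but$ has the following form.
\begin{description}
\item[(S1)] Starting constraints and guards are regions. The guard of an edge from $q$ to $q'$ is reached from $S(q)$ by a delay, and the reset maps it onto $S(q')$.
\item[(S2)] Every edge is preceded by a positive delay.
\item[(S3)] A heartbeat clock $h$ satisfies $h\le1$ in every guard, and is reset only at $h=1$.
\end{description}
By (S1) and the usual properties of regions \cite{AD}, every path can be followed from any valuation in the starting region of its source. It can also be followed to any valuation in the starting region of its target.

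An edge is \emph{red} if it lies on a cycle that can be traversed twice in less than one time unit, and \emph{black} otherwise. A red SCC is an SCC of the graph of red edges that contains an edge.

The \emph{stratified} automaton $\but'$ has locations $(q,Y)$. Here $Y$ is any set of clocks that are reset in the red SCC of $q$, and $Y=\emptyset$ if there is no such SCC. Constraints are inherited from $q$, and acceptance also requires $Y=\emptyset$. A black edge from $p$ to $q$ is copied from $(p,\emptyset)$ to every $(q,Y)$. A red edge from $p$ to $q$ that resets $r$ is copied from $(p,Y)$ to $(q,Y\setminus U)$ whenever $U\subseteq r\subseteq Y$. Locations that lie on no accepting run are removed.

A \emph{spot} is a red SCC $D$ of $\but'$. Its locations have the same $Y$, which contains the set $r_D$ of the clocks reset in $D$. Its guards lie in one open cell $g_D$, by Lemma~\ref{lem:facts} below.

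The graph $\widehat\aut$ is obtained from $\but'$ as follows. Delete the edges of all spots. For each location $p$ of a spot $D$, add a copy $\check p$, and copy into $\check p$ all remaining edges that enter $p$. For all $p,q\in D$, add an \emph{abstract edge} from $\check p$ to $q$, with guard $g_D$ and reset $r_D$. Time spent in $\check p$ is rewarded at rate $\gamma(D)$, and all other time at rate $0$.

Runs of $\widehat\aut$ may begin and end in any location. We read its constraints as \emph{closed}, that is, with strict inequalities relaxed. This is the reading implicit in the corner-point graph on which \cite{obese} evaluates the ratio. It is needed because an abstract edge resets together clocks that the starting region of its target may keep apart. The optimal ratio is
\[\widehat\alpha=\limsup_{T\to\infty}\frac1T\sup\{\text{reward of }\widehat\rho:\ \widehat\rho\text{ a run of }\widehat\aut,\ \dur(\widehat\rho)\le T\}.\]

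\subsection{Equality of the coefficients}

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item Along a path of $\but'$ that begins in a starting region, all guards and starting constraints hold as soon as each edge fires in the cell of its guard. The same is true with all these sets closed.
\item An edge of $\but$ is red if and only if it lies on a cycle that does not reset $h$.
\item The guards of a red SCC of $\but$ lie in one open cell. A clock that is reset in this SCC lies in $(0,1)$ on that cell, and is at most $h$ in the starting regions of the SCC.
\item When an accepting run of $\but'$ is in $(q,Y)$, the current life of each clock of $Y$ is short.
\end{enumerate}
\end{lemma}
\begin{proof}
1. A region is the intersection of a cell with diagonal conditions, and delays preserve the latter. The claim follows from (S1) by induction along the path, and likewise for the closures.

2. Two resets of $h$ are at least one time unit apart, so a cycle that makes an edge red does not reset $h$. Conversely, follow three times a cycle that does not reset $h$. By (S2) and (S3), the first two laps take less than one time unit.

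3. Follow in this way a cycle through all edges of the SCC, and look at the second lap. A clock that is reset on the cycle is at most $h$, and lies in $(0,1)$ whenever an edge fires. Any other clock increases strictly, while the valuation returns to the same region after each lap. So this clock stays in one open unit interval. Since guards and starting constraints are regions, one such run proves the claim.

4. A clock leaves $Y$ only when a red edge resets it, and $Y$ must be empty before a black edge or acceptance. So the next reset of the clock occurs in the red SCC of $q$. By item 3, its value is then less than $1$.\qed
\end{proof}

By item 1 and (S2), we may regard $\but'$ as a cell automaton. It accepts the same words as $\but$: a run of $\but$ lifts by taking for $Y$ the clocks still to be reset before the next black edge or the end. Hence the numbers $P_m(T)$ for $\but'$ and for $\aut$ differ by a factor $2^{O(T)}$, uniformly in $m$. By \eqref{eq:pictures}, the two automata have the same $\alpha$. Below, modes and samples are those of $\but'$.

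\begin{proposition}\label{prop:same}
Let $\aut$ have a nonempty language. With the constraints of $\widehat\aut$ read as closed, $\widehat\alpha=\alpha$.
\end{proposition}
\begin{proof}
\emph{We show $\widehat\alpha\le\alpha$.} Take a run $\widehat\rho$ of $\widehat\aut$. Replace each abstract edge by a path through all edges of its spot, fired at a single date. By items 1 and 3 of Lemma~\ref{lem:facts}, this gives a run of $\but'$ with closed constraints. The same path also carries a true run. The constraints are linear in the delays and the initial valuation, so every proper convex combination of the two runs is a true run. We thus obtain a true run whose delays are as close as we wish to those of the closed one. It extends to an accepting run $\rho$ by boundedly many edges, each taking at most one time unit.

Consider a delay of $\rho$ that is followed by an edge of a spot $D$. The valuation moves from the closure of $g_D$ to $g_D$, so it lies in $g_D$ in between. By item 4, the clocks of $r_D$ have short lives. So the component of the mode contains $D$, and $\gamma_\rho\ge\gamma(D)$ during this delay. For a close enough approximation, the reward of $\widehat\rho$ is therefore at most $w(\rho)+1$. By Lemma~\ref{lem:mean}, this is at most $\alpha\dur(\widehat\rho)+O(1)$.

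\smallskip
\emph{We show $\widehat\alpha\ge\alpha$.} Assume $\alpha>0$, and let $0<\ell<1$. Apply Lemma~\ref{lem:stretch} to a sample $\mu_0\dots\mu_{k-1}$ of weight at least $\alpha k-C$. For each $i$ with $\gamma(\mu_i)>0$, insert a nonempty cycle of $D_{\mu_i}$ near the right end of $J+i$, so that it follows a delay greater than $\ell$. All lives of $h$ are long, so $D_{\mu_i}$ does not reset $h$. By item 2, $D_{\mu_i}$ is contained in a spot, whose growth rate is then at least $\gamma(\mu_i)$.

In the accepting run obtained, consider each maximal sequence of consecutive edges of one spot $D$, leading from $p$ to $q$. Replace it by a stay in $\check p$, followed by the abstract edge to $q$ at the date of the last edge of the sequence. Outside these sequences, the new clock values are at most the old ones, and they are equal for the clocks outside the current $Y$. This follows by induction, since $r_D\subseteq Y$ and a clock leaves $Y$ only through a reset that we have kept.

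We check the closed guards. At a black edge, $Y=\emptyset$ and nothing has changed. At a red edge that we have kept, the clocks of $Y$ need only lie in $[0,1]$. At an abstract edge, the same argument covers the clocks outside $r_D$. A clock of $r_D$ is at most $h$ when the stay begins, by item 3, so it is at most $h\le1$ when the stay ends. An abstract edge acts as a path of $D$ fired at a single date, so item 1 gives all remaining constraints.

We have built a run of $\widehat\aut$ with duration less than $k+1$ and reward at least $\ell(\alpha k-C)$. Let $k\to\infty$, and then $\ell\to1$.\qed
\end{proof}

\end{document}
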